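\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\sloppy

\title{Computing Crisp Bisimulations for Fuzzy Graphs\\ with Arbitrary Counting Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest crisp bisimulation of a finite fuzzy graph can be computed in near-linear time when successors are not counted, and also when they are counted exactly. These settings are the two extremes of a family from fuzzy description logics, which has one member for each set $K$ of numbers allowed in the restrictions ``at least $c$ successors''. We study the whole family, for label alphabets of fixed size. Let $n$, $m$ and $l$ count the vertices, the nonzero edges and their distinct degrees, and let $k \le n$ be the least positive integer such that $K$ contains all or none of $k+1,\ldots,n$. We give a Las Vegas algorithm with expected time $\tO(mk+n)$. This is near-linear for every fixed finite or cofinite $K$. For acyclic graphs we give a Monte Carlo algorithm with expected time $\tO(m\min(k,l)+n)$. We also prove a matching conditional lower bound. When $K$ is the set of powers of two, an $O((m+n)^{2-\eps})$ algorithm with $0<\eps\le 1$, even for acyclic graphs, would decide satisfiability of polynomial-size CNF formulas of unbounded width, and of polynomial-size $\mathrm{ACC}^0$ circuits, on $\nu$ variables in time $2^{(1-\eps/2)\nu+o(\nu)}$.
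\end{abstract}

\section{Introduction}
\label{sec:intro}

In a fuzzy transition system, a weighted social network or an interpretation of a fuzzy description logic (DL), each connection holds to some degree in $[0,1]$. Crisp bisimilarity groups together the elements of such a structure that behave alike. Which elements these are depends on how well the observer can count successors.

In~\cite{CaoCK11} Cao {\em et al.} studied crisp bisimulations of fuzzy transition systems, without counting. In~\cite{Rijke00} de~Rijke defined bisimulations for graded modal logic, which counts exactly. In~\cite{jBSfDL2} Nguyen {\em et al.} treated the qualified number restrictions with each bound $c$ as a separate feature $Q_c$ of a fuzzy DL. They thereby obtained a notion of crisp bisimulation for every set $K$ of permitted bounds. For instance, $K=\{1,10,100\}$ describes an observer who can say ``some'', ``at least ten'' and ``at least a hundred''. This article concerns the cost of computing these bisimulations.

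\subsection{Related Work}

For crisp graphs with $n$ vertices and $m$ edges, Paige and Tarjan~\cite{PaigeT87} computed bisimilarity in time $O((m+n)\log n)$, using Hopcroft's rule of processing the smaller half~\cite{Hopcroft71}. The same bound holds with exact counting~\cite{CardonC82,PaigeT87}.

In~\cite{NT} Nguyen and Tran carried both results over to fuzzy graphs with $l$ distinct edge degrees. Their bounds are $O((m\log l+n)\log n)$ without counting and $O((m\log m+n)\log n)$ with exact counting. They remarked that these two settings are the cases of~\cite{jBSfDL2} in which none or all of the features $Q_c$ are present.

In~\cite{WDMS21} Wi{\ss}mann {\em et al.} gave a fast algorithm for graphs weighted in a commutative monoid. This framework covers counting up to a cutoff, that is, $K=\{1,\ldots,k\}$ (cf.~\cite{Otto19}). A set $K$ with gaps need not correspond to any monoid, as Example~\ref{ex:basic} shows. The algorithm of Jacobs and Wi{\ss}mann~\cite{JW23} is more general and performs $O(m\log n)$ computations of vertex signatures. Here a signature has to describe which unions of blocks reach which thresholds, and an explicit description can be exponentially long. Bisimulations relative to a selection of modalities were studied from the logical side by Gor\'in and Schr\"oder~\cite{GS13}.

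Comparing two vertices of a crisp graph at one threshold amounts to testing two weighted voting games for equivalence. That problem is coNP-complete for binary weights and can be solved by dynamic programming for unary ones~\cite{EGGW08}. In our problem such a test is needed for every edge degree, and its input changes whenever a block is split.

\subsection{Motivation and Our Contributions}

Since both extremes admit near-linear algorithms, one may expect the same of everything between them. We have not found this question in the literature. Let $k\le n$ be the least positive integer such that $K$ contains all or none of $k+1,\ldots,n$. Both settings of~\cite{NT} have $k=1$. For label alphabets of fixed size, and with $\tO$ hiding factors polylogarithmic in $n$, we prove the following.

\begin{enumerate}
\item For every $K$, the largest crisp bisimulation can be computed by a Las Vegas algorithm in expected time $\tO(mk+n)$ (Theorem~\ref{thm:main}).
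\item For acyclic graphs, a Monte Carlo algorithm needs only expected time $\tO(m\min(k,l)+n)$ (Theorem~\ref{thm:acyclic}).
\item For $K=\{1,2,4,8,\ldots\}$, time $O((m+n)^{2-\eps})$ on acyclic fuzzy graphs would give one fixed exponential saving over exhaustive search for the satisfiability of all polynomial-size CNF formulas and $\mathrm{ACC}^0$ circuits, and for Max-$c$-SAT with every $c$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Unless such a saving is possible, the expectation is therefore wrong, and neither exponent in $mk$ can be lowered. The hardness depends on fuzziness, since crisp acyclic graphs take near-linear time for every $K$. The hypothesis used here is not the Strong Exponential Time Hypothesis (SETH), which was refuted in 2026 (see~\cite{ETHdead,AfterETH}). We discuss the difference in Section~\ref{sec:lower}.

The core of the algorithm is a structure that follows two vertices through all splits of the partition, at all edge degrees at once. It stores tables of a subset-sum dynamic program in a tree. We arrange the tree so that a split can only shrink the tables, and we show that each table can undergo only $O(k)$ elementary changes. Up to logarithmic factors, the whole history then costs as much as one run of the dynamic program. By comparison, the bound from~\cite{JW23} is larger by a factor of the maximum out-degree when $l\ge k$, even if our fingerprints are used as signatures.

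Several tools are borrowed. Grouping the bounds of a threshold constraint into intervals is familiar from decision diagrams~\cite{Abio12}, and storing a changing item in a segment tree is a standard offline technique. Charging work to monotone changes follows Even and Shiloach~\cite{ES81}. Shifted subset-sum tables were compared by string algorithms in~\cite{ABB21,CI21}. Our fingerprints adapt those of Blum, Chandra and Wegman~\cite{BCW80}. The lower bound builds on the reduction to Subset Sum by Abboud {\em et al.}~\cite{ABHS19} and on a squaring trick like that of~\cite{ALW14}.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} defines the bisimulations and characterizes them by partitions. Section~\ref{sec:skeleton} describes the algorithm in terms of two subroutines and shows that it is correct. Section~\ref{sec:impl} implements the subroutines and bounds the running time. Section~\ref{sec:lower} proves the conditional lower bound, and Section~\ref{sec:conc} concludes.

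\section{Preliminaries}
\label{sec:prel}

We use the notation of~\cite{NT}. A {\em fuzzy graph} $G=\tuple{V,E,L,\SV,\SE}$ consists of finite sets $V$, $\SV$ and $\SE$ of vertices, vertex labels and edge labels, together with functions $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. An {\em edge} is a triple $\tuple{x,r,y}$ whose {\em degree} $E(x,r,y)$ is positive. We write $n$, $m$ and $l$ for the numbers of vertices, edges and distinct edge degrees, and $m_x$ for the number of edges leaving $x$. We assume that $n\ge2$, that $|\SV|$ and $|\SE|$ are bounded by a constant, and that degrees can be compared in constant time.

A {\em threshold set} is a set $K$ of positive integers with $1\in K$. A non-empty relation $Z\subseteq V\times V$ is a {\em $K$-bisimulation} of $G$ if, whenever $Z(x,x')$ holds, $L(x)=L(x')$ and the following hold for all $r\in\SE$, $c\in K$ and $d\in(0,1]$.
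\begin{itemize}
\item For every $c$-element set $S\subseteq\{y\mid E(x,r,y)\ge d\}$ there is a $c$-element set $S'\subseteq\{y'\mid E(x',r,y')\ge d\}$ such that each $y'\in S'$ satisfies $Z(y,y')$ for some $y\in S$.
\item For every $c$-element set $S'\subseteq\{y'\mid E(x',r,y')\ge d\}$ there is a $c$-element set $S\subseteq\{y\mid E(x,r,y)\ge d\}$ such that each $y\in S$ satisfies $Z(y,y')$ for some $y'\in S'$.
\end{itemize}
This follows the conditions for $Q_c$ in~\cite{jBSfDL2}, read for crisp relations. The case $c=1$ gives the ordinary forth and back conditions.

Thresholds above $n$ have no effect, so an algorithm is given only $K\cap\{1,\ldots,n\}$. The {\em span} of $K$, always denoted by $k$, is the least positive integer such that $K$ contains all or none of $k+1,\ldots,n$.

For $U\subseteq V$ and $s\in\NN=\{0,1,\ldots\}$, put
\[
\#_{r,d}(x,U)=|\{y\in U\mid E(x,r,y)\ge d\}|,\qquad \sigma(s)=|\{c\in K\mid c\le s\}|.
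\]
For a partition $\bbP$ of $V$, we write $x\equiv_\bbP x'$ if
\begin{equation}\label{eq:equiv}
\sigma(\#_{r,d}(x,U))=\sigma(\#_{r,d}(x',U))
\end{equation}
for all $r\in\SE$, all $d\in(0,1]$ and all {\em unions} $U$ of blocks of $\bbP$. It suffices to let $d$ range over the degrees of the $r$-edges leaving $x$ or $x'$. Refining $\bbP$ can only shrink the equivalence relation $\equiv_\bbP$.

Let $\bbP_0$ be the partition of $V$ by the values of $L$. Let $\bbP_{i+1}$ result from splitting each block of $\bbP_i$ according to $\equiv_{\bbP_i}$. This sequence becomes constant, and we denote its last value by $\bbP^*$.

\begin{lemma}\label{lem:char}
The largest $K$-bisimulation of $G$ exists and is the equivalence relation whose classes form $\bbP^*$. It relates $x$ and $x'$ iff $L(x)=L(x')$ and $x\equiv_{\bbP^*}x'$.
\end{lemma}

\begin{proof}
Let $Z$ be a $K$-bisimulation. We show by induction that $Z$ relates only vertices in a common block of $\bbP_i$. This is clear for $i=0$. Assume it for $i$. Let $Z(x,x')$ hold, let $U$ be a union of blocks of $\bbP_i$, and suppose that $\#_{r,d}(x,U)\ge c\in K$. Apply the forth condition to a set $S\subseteq U$. By the induction hypothesis the resulting $S'$ lies in $U$, so $\#_{r,d}(x',U)\ge c$. The back condition gives the converse, and hence $x\equiv_{\bbP_i}x'$.

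Next, let $x$ and $x'$ lie in one block of $\bbP^*$. Then $L(x)=L(x')$ and $x\equiv_{\bbP^*}x'$. Given $r$, $c$, $d$ and $S$ as in the forth condition, let $U$ be the union of the blocks that meet $S$. By~\eqref{eq:equiv}, $\#_{r,d}(x',U)\ge c$, and any $c$ of the vertices counted there form a suitable $S'$. The back condition is symmetric. Thus $\bbP^*$ defines a $K$-bisimulation.

Finally, $x\equiv_{\bbP^*}x'$ implies $x\equiv_{\bbP_i}x'$ for all $i$. If also $L(x)=L(x')$, the two vertices are never separated.
\end{proof}

Vertices in one block of $\bbP^*$ are called {\em $K$-bisimilar}. For $K=\{1\}$, the relation $\equiv_\bbP$ compares the largest degree leading into each block. For $K=\NN\setminus\{0\}$, it compares the multisets of these degrees. These are the two stability conditions of~\cite{NT}.

\begin{example}\label{ex:basic}
Let $K=\{1,4\}$, and let $A$ and $B$ be two sets of four sinks each, distinguished by their labels. Let $x$, $x'$ and $x''$ have a common third label, and let their numbers of successors in $A$ and $B$ be $(2,2)$, $(3,3)$ and $(1,2)$. All edges have the same label and degree~1.
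\begin{itemize}
\item Neither $A$ nor $B$ separates any two of these vertices. The union $A\cup B$ separates $x''$ from the others, while $x$ and $x'$ are $K$-bisimilar.
\item If $x$ and $x'$ each get one more successor in $A$, they cease to be $K$-bisimilar. Hence $\equiv_\bbP$ cannot be expressed by comparing blockwise sums of edge weights in a monoid.
\item If instead one edge from $x$ to $A$ is lowered to degree $0.5$, then $x$ differs from $x'$ at $d=1$ and from $x''$ at $d=0.5$.
\end{itemize}
\end{example}

\section{The Skeleton of the Algorithm}
\label{sec:skeleton}

The algorithm keeps a partition $\bbP$ with named blocks and changes it only by {\em detachments}. A detachment replaces a block $Y$ with $Y\setminus Y'$, which inherits the name of $Y$, and a new block $Y'$, where $0<|Y'|\le|Y|/2$. A vertex is detached at most $\log_2 n$ times.

We need the following two subroutines. Both lemmas are proved in Section~\ref{sec:impl}.

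\begin{lemma}\label{lem:monitor}
For vertices $x$ and $x'$ there is a deterministic data structure, called a {\em monitor}, that can be created for any partition $\bbP$ and then indicates whether $x\equiv_\bbP x'$ throughout any sequence of detachments. It must be notified only when the detached set $Y'$ contains a successor of $x$ or $x'$. A notification consists of the two block names and the edges from $x$ and $x'$ to $Y'$. The total time for its creation and all notifications is $\tO(1+k(m_x+m_{x'}))$.
\end{lemma}

\begin{lemma}\label{lem:classify}
Given $S\subseteq V$ and the names of the blocks of $\bbP$ that contain the successors of its vertices, one can partition $S$ in expected time $\tO(|S|+\min(k,l)\sum_{x\in S}m_x)$ so that $\equiv_\bbP$-equivalent vertices are never separated and, with probability at least $1-n^{-3}$, all inequivalent vertices are separated.
\end{lemma}

Algorithm~\ref{alg:main} fixes a random linear order of $V$. Two vertices are {\em neighbors} if they are consecutive, in that order, within a block of $\bbP$. Only neighbors are monitored. A monitor {\em fails} when its vertices are not equivalent under $\equiv_\bbP$.

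\begin{algorithm}[t]
\caption{$\mathsf{ComputeThresholdBisimulation}$\label{alg:main}}
\KwIn{a fuzzy graph $G$ and a threshold set $K$.}
\KwOut{the partition of $V$ into classes of $K$-bisimilar vertices.}
draw a uniformly random linear order of $V$\;
set $\bbP:=\bbP_0$ and create a monitor for each pair of neighbors\;
\While{some monitor has failed}{
  let $F$ be the set of pairs whose monitors have failed, and discard these monitors\;
  let $S$ be the set of vertices that occur in $F$\;
  partition $S$ by Lemma~\ref{lem:classify}, list each class, and test its consecutive members with temporary monitors, repeating this step until no test fails\label{st:classify}\;
  cut the blocks into runs at the pairs in $F$\;
  within each cut block, unite into one part the runs whose members from $S$ are equivalent\label{st:parts}\;
  from each cut block, detach all parts except a largest one, and notify the monitors\label{st:detach}\;
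  create a monitor for each new pair of neighbors\;
}
\Return $\bbP$\;
\end{algorithm}

\begin{theorem}\label{thm:correct}
After $i$ iterations of the main loop, $\bbP=\bbP_i$. Algorithm~\ref{alg:main} terminates with probability~1, and its result is always $\bbP^*$.
\end{theorem}

\begin{proof}
Suppose that $\bbP=\bbP_i$ and that exactly the pairs of neighbors have monitors. If no monitor has failed, then $\bbP_{i+1}=\bbP_i$ by transitivity, so $\bbP=\bbP^*$.

Otherwise, statement~\ref{st:classify} ends with probability~1, and it then yields the exact classes of $\equiv_{\bbP_i}$ on $S$. The vertices of a run are pairwise equivalent, and every run of a cut block contains a vertex of $S$. Hence the parts in statement~\ref{st:parts}, together with the uncut blocks, form $\bbP_{i+1}\ne\bbP_i$. A largest part stays behind in statement~\ref{st:detach}, so each step there is a detachment. Neighbors whose pair is not in $F$ remain neighbors. The last statement therefore restores the assumption on monitors.
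\end{proof}

The random order prevents a vertex with many edges from being placed in new monitors too often.

\begin{lemma}\label{lem:neighbors}
The expected number of distinct neighbors of a vertex $x$ in $\bbP_0,\bbP_1,\ldots$ is at most $2\ln n$.
\end{lemma}

\begin{proof}
The blocks $X_0\supseteq X_1\supseteq\cdots$ that contain $x$ do not depend on the random order. List $X_0\setminus\{x\}$ as $y_1,y_2,\ldots$ so that each $X_i\setminus\{x\}$ is a prefix of the list. If $y_j$ is ever a neighbor of $x$, then the two are consecutive within $\{x,y_1,\ldots,y_j\}$. This has probability $2/(j+1)$, and $\sum_{j=1}^{n-1}2/(j+1)\le2\ln n$.
\end{proof}

\section{Implementation Details and Complexity Analysis}
\label{sec:impl}

\subsection{Reduction to Finitely Many Thresholds}
\label{sec:cofinite}

After changing $K$ above $n$, either $K\subseteq\{1,\ldots,k\}$ or $K$ contains every integer above $k$. We first reduce the second case of Lemmas~\ref{lem:monitor} and~\ref{lem:classify} to the first.

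Let $k'=2k+2$ and $K'=K\cap\{1,\ldots,k'\}$. Let $d_{x,r}$ be the $k'$-th largest degree, counted with multiplicity, of an $r$-edge leaving $x$, or $0$ if there are fewer such edges. Put $E'(x,r,y)=\min(E(x,r,y),d_{x,r})$.

\begin{lemma}\label{lem:cofinite}
Let $K$ contain every integer above $k$. Then $x\equiv_\bbP x'$ holds for $K$ iff it holds for $K'$ and, for all $r\in\SE$ and $Y\in\bbP$, the multisets of nonzero values of $E'(x,r,\cdot)$ and $E'(x',r,\cdot)$ on $Y$ are equal.
\end{lemma}

\begin{proof}
The multisets are equal iff, for every $d>0$, they have equally many members that are at least $d$. Fix $r$ and $d$, and write $a(U)=\#_{r,d}(x,U)$ and $b(U)=\#_{r,d}(x',U)$. The corresponding count for $E'$ at $x$ is $a(U)$ if $a(V)\ge k'$, and $0$ otherwise. The same holds for $x'$.

If $a(V),b(V)<k'$, then the counts for $E'$ vanish, and~\eqref{eq:equiv} means the same for $K$ and $K'$. Otherwise assume $a(V)\ge k'$. The counts for $E'$ then agree iff $a(Y)=b(Y)$ for all blocks $Y$, which implies~\eqref{eq:equiv} for both $K$ and $K'$. Conversely, \eqref{eq:equiv} for $K$ gives $b(U)=a(U)$ whenever $a(U)>k$. This applies to $V$ and, for each block $Y$, to $Y$ or to $V\setminus Y$. Hence $a(Y)=b(Y)$.
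\end{proof}

A monitor checks the additional condition with counters. For each triple of a label, a block name and a nonzero value of $E'$ that occurs, it keeps the difference between the multiplicities at $x$ and at $x'$. It also keeps the number of nonzero differences. This costs $\tO(1)$ for each initial or reported edge. For Lemma~\ref{lem:classify}, we additionally group the vertices by their sorted lists of such triples, using a trie.

In the next three subsections we may thus assume that $K\subseteq\{1,\ldots,k\}$ with $k\le n$.

\subsection{Data Structures}
\label{sec:chains}

A {\em box} is a product $I\times J$ of non-empty intervals of $\NN$. A {\em chain} is a union of boxes $I_1\times J_1,\ldots,I_c\times J_c$ such that $I_1<\cdots<I_c$ and $J_1<\cdots<J_c$ elementwise, and the last box contains $[k,\infty)^2$. The basic example is
\[
R_0=\{(s,t)\in\NN^2\mid\sigma(s)=\sigma(t)\}.
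\]
Two points of a chain that share a coordinate belong to the same one of its boxes. Consequently, any box contained in a chain lies within one of the chain's boxes, and a chain determines its boxes. It has at most $k+1$ of them.

Let $\delta(R,R')$ be the number of boxes that belong to exactly one of the chains $R$ and $R'$. For $w\in\NN^2$, let $R\ominus w=\{u\in\NN^2\mid u+w\in R\}$. The {\em capped value} of $(a,b)$ is $(\min(a,k),\min(b,k))$.

\begin{lemma}\label{lem:chains}
\begin{enumerate}
\item If $R$ and $R'$ are chains, then so are $R\cap R'$ and $R\ominus w$. The latter depends only on $R$ and the capped value of $w$.
\item If $R^1\supseteq R^2\supseteq\cdots$ are chains, then $\sum_i\delta(R^i,R^{i+1})\le5k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The boxes of $R\cap R'$ are the non-empty intersections of a box of $R$ with a box of $R'$. Any two of them come from different boxes of one of the chains, so they are strictly ordered in both coordinates. To obtain $R\ominus w$, translate the boxes by $-w$ and clip them to $\NN^2$. An initial segment of the boxes disappears, and among the others only the first can be clipped. Both operations preserve $[k,\infty)^2$. Membership of a point in a chain depends only on its capped value, which completes the first assertion.

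For the second, give a box $I\times J$ the potential $|I\cap[0,k]|+|J\cap[0,k]|-1$. Every box of a chain has positive potential, and the total for a chain lies between $1$ and $2k+1$. Consider a box of $R^i$ that is not a box of $R^{i+1}$. It contains no box of $R^{i+1}$, or exactly one, which is strictly smaller within $[0,k]^2$, or at least two, which have disjoint projections on each axis. In each case the potential drops by at least one. So at most $2k$ boxes are ever removed. The number of boxes stays between $1$ and $k+1$, so at most $3k$ are ever added.
\end{proof}

We use the following theorem of Mehlhorn, Sundar and Uhrig~\cite{MSU97}. A family of words can be maintained deterministically under creation of one-letter words, concatenation, splitting and equality tests, without destroying the operands. Each operation takes time polylogarithmic in the word length and the number of operations. By binary search, the longest common prefix of two suffixes of stored words is also found in polylogarithmic time.

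\begin{lemma}\label{lem:store}
Chains can be stored so that inserting or deleting a box takes time $\tO(1)$ and the following operations are supported.
\begin{enumerate}
\item Given stored chains $R$, $Q$ and $w\in\NN^2$, list the boxes in which $R\ominus w$ and $Q$ differ, in time $\tO(1+\delta(R\ominus w,Q))$.
\item Let $R$ and $A'$ be stored chains contained in a chain $A$. Given the boxes of $A$ that are not boxes of $A'$, replace $R$ with $R\cap A'$, in time $\tO(1+\delta(A,A')+\delta(R,R\cap A'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep the boxes in a balanced search tree with subtree sizes. Also keep a word with one letter per box. The letter gives the two corners of the box, possibly infinite, relative to the lower corner of the preceding box. The first box has a dummy letter. An insertion or deletion affects $O(1)$ letters.

For the first operation, find by binary search the first box of $R$ that survives in $R\ominus w$. Scan $R\ominus w$ and $Q$ as in a merge of sorted lists, reporting unmatched boxes. When the current boxes coincide and the one from $R$ is unclipped, compute the longest common prefix of the two words after these positions. The boxes in that prefix coincide as well and are skipped. After a skip, either the scan ends or the next step reports a box. This gives the bound.

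For the second operation, note that the boxes of a chain that lie in a given box are consecutive, and so are those that meet it. Both ranges can be found by binary search. Only the boxes of $R$ inside one of the given boxes $C$ can change. Scan these for each $C$. If the current box $B$ lies in a box $C'$ of $A'$, skip all boxes of $R$ inside $C'$. As $C'\subsetneq C$, the box $C'$ is counted by $\delta(A,A')$, and it is used for only one skip. Otherwise, replace $B$ with its non-empty intersections with the boxes of $A'$. Both $B$ and its replacements are counted by $\delta(R,R\cap A')$.
\end{proof}

\subsection{The Monitor}
\label{sec:monitor}

The monitor for $x$ and $x'$ treats the edge labels separately. Fix $r\in\SE$, and let $D$ be the number of $r$-edges leaving $x$ or $x'$. We may assume $D\ge1$. Let $d_1>\cdots>d_h$ be the distinct degrees of these edges. For $Y\subseteq V$ and a {\em position} $j\in\{1,\ldots,h\}$, put
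\[
w_Y(j)=\bigl(\#_{r,d_j}(x,Y),\ \#_{r,d_j}(x',Y)\bigr).
\]
Both coordinates are nondecreasing in $j$. Condition~\eqref{eq:equiv} holds for $r$ and all $d$ and $U$ iff, at every position $j$, every subset sum of the vectors $w_Y(j)$, $Y\in\bbP$, belongs to $R_0$.

\medskip\noindent{\bf Layers.}
Take a balanced binary tree whose leaves are the positions, and identify each node with the interval of positions below it. Each node holds a list of {\em layers}, and each layer $\lambda$ has a weight $w_\lambda\in\NN^2$. Every list begins with a dummy layer of weight $(0,0)$. Joining the lists along the tree gives a rooted tree of layers, in which each layer has at most two children.

To {\em install} a block $Y$, find the maximal nodes on which $w_Y$ is constant. In each of them, insert a layer belonging to $Y$ {\em directly after the dummy layer}. Its weight is the value of $w_Y$ on that node.

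At creation, the monitor installs every block reached by one of the $D$ edges. When a set $Y'$ reached by one of them is detached from $Y$, the monitor installs $Y'$. The old layers of $Y$ stay in place, belong to $Y\setminus Y'$ from then on, and take their weights from $w_{Y\setminus Y'}$.

This is well defined. On a node where $w_Y$ is constant, the nondecreasing functions $w_{Y'}$ and $w_{Y\setminus Y'}$ have a constant sum, so each is constant. Such a node is therefore contained in a node chosen for $Y'$. Since new layers are inserted in front of the old non-dummy ones, we obtain:
\begin{equation}\label{eq:above}
\text{every old layer of $Y$ has a layer of $Y'$ as a proper ancestor.}
\end{equation}
At all times, the path of layers from the root to the end of the list at leaf $j$ contains exactly one layer of each installed block $Y$, and its weight is $w_Y(j)$. The other blocks have weight $(0,0)$ at all positions.

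\medskip\noindent{\bf Tables.}
Each layer $\lambda$ stores its capped weight and three chains:
\[
A_\lambda=R_{\mathrm{parent}(\lambda)},\qquad B_\lambda=R_{\mathrm{parent}(\lambda)}\ominus w_\lambda,\qquad R_\lambda=A_\lambda\cap B_\lambda,
\]
where $R_0$ serves as the parent's chain for the root. By induction, $u\in R_\lambda$ iff $u+v\in R_0$ for every subset sum $v$ of the weights on the path from the root to $\lambda$. The same description holds for $A_\lambda$ with the subsets that omit $\lambda$, and for $B_\lambda$ with the subsets that include $\lambda$. Hence~\eqref{eq:equiv} holds for $r$ and all $d$ and $U$ iff every $R_\lambda$ contains $(0,0)$. The monitor tests this whenever some $R_\lambda$ is built or changed.

Detachments lower the weights of existing layers. The next lemma shows that the tables are monotone nevertheless.

\begin{lemma}\label{lem:monotone}
A detachment replaces each of the chains $A_\lambda$, $B_\lambda$ and $R_\lambda$ of an existing layer $\lambda$ with a subset of itself.
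\end{lemma}

\begin{proof}
Take any set of old layers on the path from the root to $\lambda$. If it includes no layer of $Y$, its total weight is unchanged. Otherwise, add to it the layer of $Y'$ given by~\eqref{eq:above}, which lies on the same path. Since $w_Y=w_{Y'}+w_{Y\setminus Y'}$, the new total weight of the enlarged set equals the old total weight of the original set. The enlargement does not affect whether $\lambda$ is included. So each of the three sets of sums that describe $A_\lambda$, $B_\lambda$ and $R_\lambda$ can only grow.
\end{proof}

\noindent{\bf Updates.}
For each installed block we keep its layers in left-to-right order. We also keep its incoming $r$-edges from $x$ and from $x'$ in two search trees ordered by degree, so that any value $w_Y(j)$ is available in time $\tO(1)$.

On a notification, we move the reported edges and install $Y'$. The first coordinate of the capped weight of $Y$ changes at position $j$ iff
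\[
\#_{r,d_j}(x,Y')>0\quad\text{and}\quad\#_{r,d_j}(x,Y\setminus Y')<k.
\]
These positions form an interval, which we find by binary search. The second coordinate is treated in the same way. We can thus update the affected layers without visiting the other layers of $Y$.

We mark the layers whose capped weight changed, the new layers, and the children of the new layers. Marked layers are processed from the root downward by means of a priority queue. They are ordered by the depth of their node and, within a node, with the dummy first and the others from newest to oldest.

A new layer is built from its parent in time $\tO(k)$. An old layer is {\em refreshed} as follows. We bring $A_\lambda$ up to date by the first operation of Lemma~\ref{lem:store} with $w=(0,0)$, and intersect $R_\lambda$ with it by the second operation. We then do the same for $B_\lambda$, with $w$ equal to the capped weight. Lemma~\ref{lem:monotone} supplies the inclusions required by the second operation. If $R_\lambda$ has changed, we mark the children of $\lambda$. A layer that is never marked has an unchanged parent chain and capped weight, so its tables remain correct.

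\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
It remains to bound the time. Suppose that $e\ge1$ of the $D$ edges lead to a block when it is installed. Its weight function has at most $e$ jumps, so it is non-constant on at most $e$ nodes of each depth. Each node chosen for the block is the root or a child of such a node. Hence the block gets $O(e\log n)$ layers, and they are found in time $\tO(e)$. An edge takes part in at most $1+\log_2n$ installations. Including the dummies, $O(D\log^2n)$ layers are ever created.

Each of the three chains of a layer runs through a decreasing sequence, also when the intermediate value of $R_\lambda$ in a refresh is included. By Lemma~\ref{lem:chains}, the layer undergoes $O(k)$ insertions and deletions of boxes in total. By Lemma~\ref{lem:store}, a refresh costs $\tO(1)$ for each of these, plus an overhead of $\tO(1)$.

We charge the overhead to the event that marked the layer. A capped weight decreases at most $2k$ times. A layer marks its at most two children once when it is created, and $O(k)$ times later. Thus each layer accounts for time $\tO(k)$, and the total is $\tO(Dk)$.
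\end{proof}

\subsection{Classifying Vertices}

\begin{proof}[Proof of Lemma~\ref{lem:classify}]
We compute modulo a prime $p$ with $n^6<p\le2n^6$, which is found by random sampling in expected time $\tO(1)$. Let $\Lambda$ be the linear functional on polynomials in $z$ given by $\Lambda(z^s)=\sigma(k)-\sigma(s)$. It vanishes on multiples of $z^k$. The values of $\sigma$ are tabulated once for the whole computation.

Introduce a variable $t_Y$ for each block $Y$ that contains a successor of a vertex of $S$. Introduce a variable $\rho_{r,d}$ for each label $r$ and each degree $d$ of an edge leaving a vertex of $S$. For $x\in S$, put
\[
P_{x,r,d}=\prod_Y\bigl(1-t_Y+t_Yz^{\#_{r,d}(x,Y)}\bigr),\qquad f_x=\sum_{r,d}\rho_{r,d}\,\Lambda(P_{x,r,d}).
\]
The polynomial $\Lambda(P_{x,r,d})$ is multilinear in the $t_Y$. At the 0/1 point that selects a union $U$, it has the value $\sigma(k)-\sigma(\#_{r,d}(x,U))\in\{0,\ldots,n\}$. Therefore $f_x=f_{x'}$ as polynomials modulo $p$ iff $x\equiv_\bbP x'$.

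Give the variables independent uniform values in $\mathbb{F}_p\setminus\{1\}$, and group the vertices by the value of $f_x$, their {\em fingerprint}. Each $f_x$ has total degree at most $n+1$. By the Schwartz--Zippel lemma~\cite{Schwartz80}, the probability that some inequivalent vertices collide is at most $\binom n2(n+1)/n^6\le n^{-3}$.

For fixed $x$ and $r$, the product $P_{x,r,d}$ starts at $1$ and changes only when $d$ descends to the degree of an edge leaving $x$. Using prefix sums of the $\rho_{r,d}$, it suffices to evaluate $\Lambda$ at those degrees. There are two ways to do so.

The first is to maintain the product modulo $z^k$. Each edge replaces one factor. A factor has at most two terms and a nonzero constant term, so multiplication and division by it take $O(k)$ field operations. The total time is $\tO(1+m_xk)$.

The second is to compute each of the at most $l$ products per label afresh. The factors other than $1$ have total degree at most $m_x$ in $z$, so a product tree with fast multiplication takes time $\tO(m_x)$. The total time is $\tO(1+m_xl)$. We use the cheaper method.
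\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
For label alphabets of fixed size and any threshold set $K$ of span $k$, Algorithm~\ref{alg:main} computes the classes of the largest $K$-bisimulation in expected time $\tO(mk+n)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:monitor} and~\ref{lem:neighbors}, the monitors of neighbors take expected total time
\[
\sum_{x\in V}2\ln n\cdot\tO(1+km_x)=\tO(mk+n).
\]
Statement~\ref{st:classify} needs $O(1)$ attempts in expectation, and in each attempt a vertex is in at most two temporary monitors. Its expected cost is thus $\tO(\sum_{x\in S}(1+km_x))$. We charge this to the monitors just discarded. Each is charged once, so the same total bound applies.

Store each block in a search tree with subtree sizes, sorted by the random order. The ranks of the vertices of $S$ give the sizes of all runs and parts in time $\tO(|F|)$. Detaching a vertex takes time $\tO(1)$, which includes recording the vertices whose neighbors change. Each of its incoming edges is reported to at most two monitors. Since a vertex is detached at most $\log_2n$ times, this work and the computation of $\bbP_0$ take time $\tO(m+n)$.
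\end{proof}

\begin{theorem}\label{thm:acyclic}
For acyclic fuzzy graphs with label alphabets of fixed size, the classes of the largest $K$-bisimulation can be computed in expected time $\tO(m\min(k,l)+n)$, with error probability at most $n^{-2}$.
\end{theorem}

\begin{proof}
The height of a vertex is the length of a longest path leaving it. Since $1\in K$, every path from a vertex is matched by an equally long path from each $K$-bisimilar vertex. So each block of $\bbP^*$ consists of vertices of one height.

Process the heights in increasing order. When the set $S$ of vertices of a given height is reached, the blocks of $\bbP^*$ that contain their successors are known. By Lemma~\ref{lem:char}, it suffices to partition $S$ by $L$ and by one application of Lemma~\ref{lem:classify}. Each vertex is classified once, and there are at most $n$ applications.
\end{proof}

\section{A Conditional Lower Bound}
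\label{sec:lower}

In this section we show that the edge degrees can enumerate one half of the variables of a satisfiability problem, while the unions of blocks enumerate the other half.

An {\em exact-count instance} consists of $\nu$ Boolean variables, a list of $\mu$ constraints with $1\le\mu\le2^{\nu^{1/4}}$, and an integer $\theta\in\{0,\ldots,\mu\}$. Each constraint is a truth table on at most $\nu^{1/4}$ variables. The instance is {\em positive} if some assignment satisfies exactly $\theta$ constraints of the list. For a weight function $a$ and a set $U$, we write $a(U)$ for the total weight of $U$.

\begin{lemma}\label{lem:sums}
From an exact-count instance one can compute, in time $2^{\nu/2+o(\nu)}$, a set of $2^{o(\nu)}$ items, a positive integer $t$, and positive integer weight functions $a_0\le a_1\le\cdots\le a_{N-1}$ on the items, with the following properties. The numbers $N$, $t$ and all weights are at most $2^{\nu/2+o(\nu)}$. The instance is positive iff $a_i(U)=t$ for some $i$ and some set $U$ of items.
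\end{lemma}

\begin{proof}
After adding $O(\sqrt\nu)$ unused variables, assume that $\nu=2g^2$. Let $N=2^{g^2}$, and identify the assignments to the first half of the variables with the numbers $0\le i<N$. Divide the second half into $g$ groups of $g$ variables. An assignment to it is a tuple $v=(v_1,\ldots,v_g)$ with $0\le v_h<2^g$. Let $H(C)$ be the set of groups that a constraint $C$ touches, and let $e_h$ be the number of constraints that touch group $h$.

\medskip\noindent{\em Encoding the second half.}
Create a {\em group item} $(h,\alpha)$ for each group $h$ and each $0\le\alpha<2^g$. Create a {\em constraint item} $(C,u)$ for each entry $C$ of the list and each assignment $u=(u_h)_{h\in H(C)}$ to the groups it touches. Call these items {\em ordinary}. There are $2^{O(\nu^{3/4})}$ of them. Let $U_v$ be the set of ordinary items that agree with $v$. It has $\pi=g+\mu$ elements.

Consider the following linear equations on a set $U$ of $\pi$ ordinary items. All sums range over items of $U$.
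\begin{enumerate}
\item For each $h$, $U$ has exactly one item of the form $(h,\alpha)$.
\item For each $h$, $U$ has exactly $e_h$ items $(C,u)$ with $h\in H(C)$.
\item For each $h$,\ \ $\sum_{(C,u):\,h\in H(C)}u_h+\sum_{(h,\alpha)}e_h(2^g-\alpha)=e_h2^g$.
\item $\sum_{(C,u)}\sum_{h\in H(C)}u_h^2+\sum_h\sum_{(h,\alpha)}e_h(4^g-\alpha^2)=4^g\sum_he_h$.
\end{enumerate}
Every $U_v$ satisfies them. Conversely, let $U$ satisfy them, and let $v$ be given by its group items. Equations 2--4 yield
\[
\sum_{(C,u)}\sum_{h\in H(C)}(u_h-v_h)^2=\sum_he_hv_h^2-2\sum_he_hv_h^2+\sum_he_hv_h^2=0.
\]
So $U\subseteq U_v$, and $U=U_v$ because the sizes are equal.

Combine the equations into one, $w(U)=T$, by making each of them a digit in a mixed-radix system. Use the radix $\pi+1$ for each equation of the first two kinds, $\pi\mu2^g+1$ for each of the third kind, and $\pi g\mu4^g+1$ for the last. All coefficients are nonnegative, and no carry occurs in a sum of $\pi$ items. Thus the $\pi$-element sets with $w(U)=T$ are exactly the sets $U_v$. The weights and $T$ are smaller than the product of the radices, which is $2^{g^2+O(g\log\pi)}=2^{\nu/2+O(\nu^{3/4})}$.

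\medskip\noindent{\em Encoding the first half.}
For an ordinary item $\iota$, let $s_i(\iota)=1$ if $\iota=(C,u)$ and $C$ is satisfied by $i$ together with $u$, and let $s_i(\iota)=0$ otherwise. The instance is positive iff $s_i(U_v)=\theta$ for some $i$ and $v$.

To make the weights increase with $i$, we add the same multiple of $i$ to all of them, and cancel its effect with extra items. For $0\le b<g^2$ and $\beta\in\{0,1\}$, create a {\em clock item} $[b,\beta]$. It is {\em right for $i$} if bit $b$ of $N-1-i$ is $\beta$. Let $\pi'=\pi+g^2$, and let $q$ be the total number of items plus one. Define
\begin{align*}
a_i(\iota)&=q^4\,(w(\iota)+i)+q\,s_i(\iota)+1&&\text{for ordinary $\iota$},\\
a_i([b,\beta])&=q^4\,(\pi'\beta2^b+i)+q^2&&\text{if $[b,\beta]$ is right for $i$},\\
a_i([b,\beta])&=q^4\,(\pi'\beta2^b+i)+q^3&&\text{otherwise},\\
t&=q^4\,(T+\pi'(N-1))+q^2g^2+q\,\theta+\pi.
\end{align*}
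Each weight grows by at least $q^4-q^3>0$ from $i$ to $i+1$. Since $q=2^{O(\nu^{3/4})}$, the bounds on sizes and time hold.

There are fewer than $q$ items, so the four lowest base-$q$ digits of $a_i(U)$ are computed without carries. They agree with those of $t$ iff $U$ consists of the $g^2$ right clock items and a set $U'$ of $\pi$ ordinary items with $s_i(U')=\theta$. For such a set $U$, the coefficient of $q^4$ in $a_i(U)$ is
\[
w(U')+\pi'i+\pi'(N-1-i)=w(U')+\pi'(N-1).
\]
So $a_i(U)=t$ iff, in addition, $w(U')=T$, that is, iff $U'=U_v$ for some $v$.
\end{proof}

\begin{lemma}\label{lem:graph}
From an exact-count instance one can compute, in time $2^{\nu/2+o(\nu)}$, a power of two $\kappa$ and an acyclic fuzzy graph with $|\SV|=|\SE|=1$ and two vertices $x,x'$, such that $m+n\le2^{\nu/2+o(\nu)}$ and the following holds. For every threshold set $K$ with $K\cap(\kappa/2,2\kappa)=\{\kappa\}$, the instance is positive iff $x$ and $x'$ are not $K$-bisimilar.
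\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sums}, and let $\kappa$ be the least power of two above $2(t+\sum_\iota a_{N-1}(\iota))$. Besides $x$ and $x'$, the graph has a set $Y_\iota$ of $a_{N-1}(\iota)$ sinks for each item $\iota$, and a set $Y_*$ of $\kappa-t$ sinks. The single vertex label has degree $0$ at $x$ and $x'$. On each set of sinks it has a constant positive degree, different for different sets. These sets are therefore blocks of $\bbP^*$.

Let $d_i=1-i/N$. Both $x$ and $x'$ have an edge to the $j$-th vertex of $Y_\iota$, whose degree is $d_i$ for the least $i$ with $a_i(\iota)\ge j$. Because the weights increase with $i$,
\[
\#_{r,d_i}(x,Y_\iota)=\#_{r,d_i}(x',Y_\iota)=a_i(\iota).
\]
In addition, $x$ has edges of degree $1$ to all vertices of $Y_*$, and $x'$ to all but one of them.

A union of blocks that omits $Y_*$ gives equal counts for $x$ and $x'$. Consider a union that contains $Y_*$ and exactly the $Y_\iota$ with $\iota\in U$. At degree $d_i$ its counts are $s$ and $s-1$, where $s=\kappa-t+a_i(U)$. We have $\sigma(s)\ne\sigma(s-1)$ iff $s\in K$. Since $\kappa/2<s<2\kappa$, this means $a_i(U)=t$. Lemma~\ref{lem:char} completes the proof.
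\end{proof}

We also use the Beigel--Tarui theorem~\cite{BT94} in its constructive form (see~\cite{Williams14}). Fix a depth, a modulus and a polynomial size bound. Given such an $\mathrm{ACC}^0$ circuit on $\nu$ variables, one can compute in time $2^{(\log\nu)^{O(1)}}$ a list of conjunctions, each of $(\log\nu)^{O(1)}$ variables, and a set $\Theta$ of integers, such that the circuit accepts iff the number of true conjunctions is in $\Theta$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. Suppose that $K$-bisimilarity of two vertices of an acyclic fuzzy graph with $|\SV|=|\SE|=1$ can be decided in time $O((m+n)^{2-\eps})$, either for the fixed set $K$ of powers of two, or for sets $K=\{1,\kappa\}$ given with the input. Then the following problems on $\nu$ variables can be solved in time $2^{(1-\eps/2)\nu+o(\nu)}$:
\begin{enumerate}
\item satisfiability of polynomial-size $\mathrm{ACC}^0$ circuits of any fixed depth and modulus, and in particular of CNF formulas with polynomially many clauses of unbounded width;
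\item Max-$c$-SAT, for every fixed $c$.
\end{enumerate}
The same implication holds for randomized algorithms with bounded error.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graph}, an exact-count instance can be decided in time $2^{(2-\eps)\nu/2+o(\nu)}$. For large $\nu$, both the conjunctions obtained from a circuit and the clauses of a Max-$c$-SAT instance satisfy the size restrictions on constraints. In the first case we try every $\theta\in\Theta$, and in the second every $\theta\le\mu$. This makes $2^{o(\nu)}$ calls. With a randomized algorithm, we repeat each call $O(\nu)$ times and take the majority answer.
\end{proof}

Theorem~\ref{thm:lower} is an unconditional reduction. To read it as a lower bound, one must assume that no single $\eps>0$ gives the stated running time for all the listed problems. The algorithms that refuted SETH concern satisfiability for fixed clause width~\cite{ETHdead,AfterETH}, and Max-3-SAT is now solvable in time $O(2^{0.99\nu})$~\cite{CIMY26}. To our knowledge, these results do not give a uniform saving for either item of the theorem. Kundu {\em et al.}~\cite{AfterETH} list a version of SETH for unrestricted CNF formulas as not ruled out. Our assumption follows from that version restricted to polynomially many clauses (taken for randomized algorithms in the randomized case). We do not derive it from the version that allows exponentially many clauses.

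Since $k\le n$ and $l\le m$, the assumption excludes each of the running times $\tO(mk^{1-\eps}+n)$, $\tO(m^{1-\eps}k+n)$ and $\tO(ml^{1-\eps}+n)$, already for acyclic graphs.

\section{Conclusions}
\label{sec:conc}

The two settings of Nguyen and Tran~\cite{NT} are the threshold sets of span~1. For span $k$ and fixed label alphabets, we have shown that the largest crisp bisimulation can be computed in expected time $\tO(mk+n)$. Under the satisfiability assumption of Section~\ref{sec:lower}, neither exponent can be lowered. Counting successors up to a factor of two is then harder than counting them exactly or not at all. Under the same assumption, the dependence on the number of degrees, which is at most logarithmic at the two extremes, becomes essentially linear for acyclic graphs.

We have neither implemented the algorithm nor optimized its logarithmic factors, and the algorithms of~\cite{NT} remain preferable for span~1. Two questions are left open. The first is whether $\tO(mk+n)$ can be achieved deterministically. The second is whether Theorem~\ref{thm:acyclic} extends to graphs with cycles, which would give near-linear time for crisp graphs and every threshold set.

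\end{document}
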